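\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{pr}{Property}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\Om}{\Omega^{(\mu,\lambda)}}
\newcommand{\fin}{\hfill\IEEEQED}

\begin{document}

\title{A Convergent Algorithm for the Optimal Correct Decoding Exponent of Lossy Source Coding with Decoder Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jitsumatsu and Oohama gave a convergent iteration for the optimal exponent of correct decoding probability in lossy source coding. We extend their convergence theorem to the Wyner--Ziv problem for memoryless sources with finite alphabets. The known expression of this exponent is a nonconvex minimization. We show that it equals a convex program whose auxiliary symbols are decoder strategies. For fixed slope parameters, our iteration converges to an optimal distribution from every positive starting point. With $N$ strategies and a uniform start, the error after $T$ steps is at most $(\log N)/T$. Without side information it is the iteration of Jitsumatsu and Oohama. To compute the exponent within $\varepsilon\le1$ for a source with $m$ letters, $(80/\varepsilon)^{m/2}$ strategies per run suffice, however large the other alphabets are. On the other hand, approximation within any additive constant is NP-hard, and the gap exponential time hypothesis excludes a dependence $2^{o(m)}$ on $m$. The cutoff rate is computed by the same method.
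\end{abstract}

\section{Introduction}

Blahut's algorithm for the rate distortion function~\cite{Blahut} and Arimoto's algorithms for exponent functions~\cite{Arimoto} are alternating minimizations. They reach a global optimum because the underlying problems are convex.

For lossy coding of a discrete memoryless source at a rate below the rate distortion function, the probability of meeting the distortion level decays exponentially. Csisz\'ar and K\"orner found the optimal exponent~\cite{CK}. Jitsumatsu and Oohama~\cite{JO16} computed it by updating a joint distribution, and their main theorem is the convergence of this update, with an error of order $1/T$ after $T$ steps. Following Tridenski, Somekh-Baruch and Zamir~\cite{TSZ}, they later placed the update in a family of algorithms, and they showed that Arimoto's algorithm also applies~\cite{JO22}. Chu and Li~\cite{ChuLi} recently gave a common analysis of many multiplicative iterations on a probability simplex. The source coding results in these papers concern a decoder without side information.

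For a decoder with side information, the rate distortion function was found by Wyner and Ziv~\cite{WZ}. Willems~\cite{Willems} and Dupuis, Yu and Willems~\cite{DYW} computed it by taking as auxiliary symbols the \emph{strategies}, that is, the maps from side information to reproductions. Oohama~\cite{Oohama} proved an exponential strong converse, and Watanabe~\cite{Watanabe} determined the optimal exponent. In Watanabe's expression, the two Markov conditions of the Wyner--Ziv theorem become penalty terms. The reproduction is then not required to be a function of the auxiliary symbol and the side information, and the objective is not convex. To our knowledge, no iteration has been proved to converge to this exponent.

In this paper, we extend the theorem of~\cite{JO16} to every memoryless source with decoder side information on finite alphabets. We first show that one of the two penalties can be removed, which turns the optimal exponent into a convex program over strategies. The main step is an inequality for a maximal operator, which passes from one letter to blocks. We then give a distribution updating algorithm and prove that it converges to an optimal distribution. For constant side information, the algorithm is exactly that of~\cite{JO16}. The gain over~\cite{JO16,JO22} is the larger class of coding problems; the order $1/T$ of the error is the same.

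Side information also changes the cost of the computation. We prove that the number of strategies needed for a given accuracy can be bounded in terms of the source alphabet alone, and that the bound is singly exponential in its size. We also prove that the exponent is NP-hard to approximate, so that the polynomial running time available without side information cannot be retained unless $\mathrm{P}=\mathrm{NP}$.

\section{Source Coding with Side Information at Rates below the Rate Distortion Function}

This section defines the optimal exponent and gives a convex expression and a parametric expression for it. Logarithms are natural.

Let $\cX$, $\cS$ and $\cY$ be the finite source, side information and reproduction alphabets, and put $m=|\cX|\ge2$. The pairs $(X_i,S_i)$ are independent with a common distribution $P$ whose two marginals are positive. The distortion measure $d(x,s,y)\in[0,\infty)$ may depend on $s$. As in~\cite{JO16}, it is normalized so that $\min_y d(x,s,y)=0$ for every $(x,s)$.

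A code of length $k$ consists of maps $\varphi:\cX^k\to\{1,\ldots,M\}$ and $\psi:\{1,\ldots,M\}\times\cS^k\to\cY^k$. With $Y^k=\psi(\varphi(X^k),S^k)$, its correct decoding probability is
\[
P_{\rm c}=\Pr\Big\{\sum_{i=1}^k d(X_i,S_i,Y_i)\le k\Delta\Big\}.
\]
For $R,\Delta\ge0$, let $G^{(k)}(R,\Delta|P)$ be the minimum of $-\frac1k\log P_{\rm c}$ over codes with $M\le e^{kR}$. The optimal exponent is
\[
G^*(R,\Delta|P):=\lim_{k\to\infty}G^{(k)}(R,\Delta|P).
\]

Watanabe~\cite{Watanabe} expressed $G^*$ as the minimum of
\begin{equation}
D(q_{XS}\|P)+I(U;S|X)+I(Y;X|U,S)+|I(U;X)-I(U;S)-R|^+
\label{eq:wat}
\end{equation}
over distributions $q_{XSUY}$ with expected distortion at most $\Delta$, where $U$ is auxiliary and $|z|^+=\max\{z,0\}$. This objective is not convex in general. For instance, if $|\cS|=1$, $Y=X$ and $q_X=P$, it equals $H(P)-\min\{I(U;X),R\}$. Our proofs do not use~(\ref{eq:wat}).

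A strategy is a map $u:\cS\to\cY$. For a nonempty set $\cU\subseteq\cY^{\cS}$ of strategies, let $\cQ(\cU)$ be the set of distributions $q$ on $\cX\times\cS\times\cU$ that vanish wherever $P(x,s)=0$. Write $\cQ=\cQ(\cY^{\cS})$ and define
\begin{align*}
A(q)&:=D(q_{XS}\|P)+I(U;S|X)=D(q\|Pq_{U|X}),\\
B(q)&:=D(q_{XS}\|P)+I(U;X|S)=D(q\|Pq_{U|S}),\\
d(q)&:=\E_q[d(X,S,U(S))],
\end{align*}
and
\begin{equation}
G(R,\Delta|P):=\min_{q\in\cQ:\ d(q)\le\Delta}\max\{A(q),\,B(q)-R\}.
\label{eq:G}
\end{equation}
The constraint set is nonempty. Indeed, for each $x$ there is a strategy $u^x$ with $d(x,s,u^x(s))=0$ for all $s$. The distribution $q^0$ under which $(X,S)\sim P$ and $U=u^X$ satisfies
\begin{equation}
d(q^0)=0,\qquad A(q^0)=0,\qquad B(q^0)\le\log m .
\label{eq:q0}
\end{equation}
The condition $A(q)=0$ means that $q=PV$ for some channel $V(u|x)$. Thus the Wyner--Ziv rate distortion function, in the form used in~\cite{Willems,DYW}, is
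\[
R(\Delta|P):=\min\{B(q):q\in\cQ,\ A(q)=0,\ d(q)\le\Delta\}.
\]

\begin{pr}\label{pr:convex}
\begin{itemize}
\item[a)] $A$ and $B$ are nonnegative, continuous and convex on $\cQ$. Hence (\ref{eq:G}) is a convex program.
\item[b)] $G(R,\Delta|P)=0$ if and only if $R\ge R(\Delta|P)$.
\end{itemize}
\end{pr}

{\it Proof:} On $\cQ$, both functions are linear combinations of entropies and a linear term, so they are continuous. We have $A(q)=\min_V D(q\|PV)$ and $B(q)=\min_W D(q\|PW)$, where $V(u|x)$ and $W(u|s)$ range over channels. Joint convexity and nonnegativity of the divergence give Part a). Part b) follows from $A\ge0$ and the definitions.\fin

The following theorem identifies the convex program with the optimal exponent.

\begin{theorem}\label{th:coding}
For all $R,\Delta\ge0$ and $k\ge1$, we have $G^{(k)}(R,\Delta|P)\ge G(R,\Delta|P)$. Moreover, the limit $G^*$ exists and
\[
G^*(R,\Delta|P)=G(R,\Delta|P).
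\]
\end{theorem}

The proof is in Appendix~\ref{app:coding}. Since $B(q)-A(q)=I(U;X)-I(U;S)$, the theorem says that nothing is lost in~(\ref{eq:wat}) by imposing $Y=U(S)$.

We now introduce slope parameters. For $0\le\lambda\le1$ and $\mu\ge0$, put $\bl=1-\lambda$ and
\[
\Theta(q):=\bl A(q)+\lambda B(q)+\mu d(q),\qquad
\Om_{\cU}:=\min_{q\in\cQ(\cU)}\Theta(q).
\]
We omit the subscript when $\cU=\cY^{\cS}$. For $|\cS|=1$, $\Om$ is the quantity computed in~\cite{JO16}.

\begin{pr}\label{pr:omega}
$\Om$ is concave in $(\mu,\lambda)$ and nondecreasing in $\mu$, and $0\le\Om\le\lambda\log m$.
\end{pr}

{\it Proof:} It is a minimum of nonnegative affine functions that are nondecreasing in $\mu$. The upper bound follows from~(\ref{eq:q0}).\fin

\begin{lemma}\label{lm:param}
For all $R,\Delta\ge0$,
\[
G(R,\Delta|P)=\sup_{0<\lambda<1}\ \sup_{\mu\ge0}\big\{\Om-\lambda R-\mu\Delta\big\}.
\]
\end{lemma}

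{\it Proof:} By (\ref{eq:G}), $G$ is the minimum over $q\in\cQ$ of the supremum of $\Theta(q)-\lambda R-\mu\Delta$ over $0<\lambda<1$ and $\mu\ge0$. This function is affine in $(\mu,\lambda)$, and it is continuous and convex in $q$ by Property~\ref{pr:convex}. As $\cQ$ is compact and convex, the minimax theorem allows us to exchange the two operations.\fin

\section{Distribution Updating Algorithm}

In this section we fix $\lambda\in[0,1]$, $\mu\ge0$ and a nonempty set $\cU$ of strategies, and we derive an iteration for $\Om_{\cU}$. Put
\[
K(x,s,y):=P(x,s)e^{-\mu d(x,s,y)}.
\]
For channels $V(u|x)$, $W(u|s)$ with output alphabet $\cU$, and for $q\in\cQ(\cU)$, define
\begin{align*}
F(V,W,q)&:=\E_q\left[\log\frac{q(X,S,U)}{K(X,S,U(S))\,V(U|X)^{\bl}\,W(U|S)^{\lambda}}\right],\\
\Lambda(V,W)&:=\sum_{x,s,u}K(x,s,u(s))\,V(u|x)^{\bl}\,W(u|s)^{\lambda}.
\end{align*}
We abbreviate conditional divergences as $D_X(q,V)=D(q_{U|X}\|V|q_X)$ and $D_S(q,W)=D(q_{U|S}\|W|q_S)$. The conventions $0^0=1$ and $0\cdot\infty=0$ apply. A conditional distribution is chosen arbitrarily at letters of probability zero.

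The next two lemmas minimize $F$ in each group of variables.

\begin{lemma}\label{lm:VW}
We have
\begin{equation}
F(V,W,q)=\Theta(q)+\bl D_X(q,V)+\lambda D_S(q,W).
\label{eq:F1}
\end{equation}
Hence, for fixed $q$, the minimum of $F$ is $\Theta(q)$, and it is attained at $V=q_{U|X}$, $W=q_{U|S}$.
\end{lemma}

{\it Proof:} By definition, $F=\bl D(q\|PV)+\lambda D(q\|PW)+\mu d(q)$. Substitute $D(q\|PV)=A(q)+D_X(q,V)$ and $D(q\|PW)=B(q)+D_S(q,W)$.\fin

\begin{lemma}\label{lm:q}
Suppose that $\Lambda(V,W)>0$, and let
\[
\hat q_{V,W}(x,s,u):=\frac{K(x,s,u(s))\,V(u|x)^{\bl}\,W(u|s)^{\lambda}}{\Lambda(V,W)}.
\]
Then
\begin{equation}
F(V,W,q)=D(q\|\hat q_{V,W})-\log\Lambda(V,W).
\label{eq:F2}
\end{equation}
Hence, for fixed $(V,W)$, the minimum of $F$ is $-\log\Lambda(V,W)$, and it is attained only at $q=\hat q_{V,W}$.
\end{lemma}

{\it Proof:} The denominator in the definition of $F$ equals $\Lambda(V,W)\,\hat q_{V,W}(X,S,U)$.\fin

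If $\Lambda(V,W)=0$, then $F=\infty$. Minimizing $F$ in the two possible orders therefore gives
\begin{equation}
\Om_{\cU}=-\log\max_{V,W}\Lambda(V,W).
\label{eq:max}
\end{equation}
Moreover, if $q^*$ minimizes $\Theta$ on $\cQ(\cU)$, and $V^*=q^*_{U|X}$, $W^*=q^*_{U|S}$, then
\begin{equation}
q^*=\hat q_{V^*,W^*},\qquad \Lambda(V^*,W^*)=\exp(-\Om_{\cU}).
\label{eq:fixed}
\end{equation}
Alternating the two minimizations yields the algorithm.

\medskip
\noindent\underline{Distribution updating algorithm with side information}
\begin{itemize}
\item[1)] Take any $q^{[1]}\in\cQ(\cU)$ that is positive whenever $P(x,s)>0$. The \emph{uniform start} is $q^{[1]}(x,s,u)=P(x,s)/|\cU|$.
\item[2)] For $t=1,2,\ldots$, put $V_t=q^{[t]}_{U|X}$, $W_t=q^{[t]}_{U|S}$, $\Lambda_t=\Lambda(V_t,W_t)$, and
\begin{equation}
q^{[t+1]}(x,s,u)=\frac{1}{\Lambda_t}\,P(x,s)\,e^{-\mu d(x,s,u(s))}\,V_t(u|x)^{\bl}\,W_t(u|s)^{\lambda}.
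\label{eq:update}
\end{equation}
\end{itemize}

All entries of $V_t$ and $W_t$ stay positive. One step takes $O(m|\cS||\cU|)$ operations, where an operation is an arithmetic operation, a comparison, an exponential or a logarithm.

\begin{proposition}\label{prop:mono}
For every $t\ge1$,
\[
\Theta(q^{[t]})\stackrel{\rm(a)}{\ge}-\log\Lambda_t\stackrel{\rm(b)}{\ge}\Theta(q^{[t+1]})\ge\Om_{\cU}.
\]
\end{proposition}

{\it Proof:} We have $\Theta(q^{[t]})=F(V_t,W_t,q^{[t]})$ and $-\log\Lambda_t=F(V_t,W_t,q^{[t+1]})$. Thus (a) is a consequence of Lemma~\ref{lm:q}, and (b) of Lemma~\ref{lm:VW}.\fin

\section{Convergence of the Algorithm}

We now show that the decreasing sequence in Proposition~\ref{prop:mono} reaches its lower bound and that the distributions themselves converge. The telescoping argument follows~\cite{JO16}.

\begin{theorem}\label{th:conv}
Let $0\le\lambda\le1$, $\mu\ge0$ and $\emptyset\ne\cU\subseteq\cY^{\cS}$. The sequence $q^{[t]}$ defined by~(\ref{eq:update}) converges to a minimizer of $\Theta$ on $\cQ(\cU)$. For every minimizer $q^*$ and every $T\ge1$,
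\begin{equation}
0\le\Theta(q^{[T+1]})-\Om_{\cU}\le-\log\Lambda_T-\Om_{\cU}
\le\frac{\bl D_X(q^*,V_1)+\lambda D_S(q^*,W_1)}{T}.
\label{eq:rate}
\end{equation}
For the uniform start, the right hand side is at most $(\log|\cU|)/T$.
\end{theorem}

{\it Proof:} For positive $V,W$, put $\xi(V,W)=-\log\Lambda(V,W)-\Om_{\cU}\ge0$. Equating (\ref{eq:F1}) and (\ref{eq:F2}) at $q=q^*$ gives
\begin{equation}
\xi(V,W)=\bl D_X(q^*,V)+\lambda D_S(q^*,W)-D(q^*\|\hat q_{V,W}).
\label{eq:key}
\end{equation}
By the chain rule, every $p\in\cQ(\cU)$ satisfies
\begin{equation}
D(q^*\|p)\ge\max\{D_X(q^*,p_{U|X}),\,D_S(q^*,p_{U|S})\}.
\label{eq:chain}
\end{equation}
Let $\xi_t=\xi(V_t,W_t)$ and $\Phi_t=\bl D_X(q^*,V_t)+\lambda D_S(q^*,W_t)$. Then
\begin{equation}
0\le\xi_t\stackrel{\rm(a)}{=}\Phi_t-D(q^*\|q^{[t+1]})\stackrel{\rm(b)}{\le}\Phi_t-\Phi_{t+1}.
\label{eq:tele}
\end{equation}
Step (a) is (\ref{eq:key}), and Step (b) uses (\ref{eq:chain}). The sequence $\xi_t$ is nonincreasing by Proposition~\ref{prop:mono}. Summing (\ref{eq:tele}) gives $T\xi_T\le\Phi_1$, which proves (\ref{eq:rate}). If $V_1$ and $W_1$ are uniform, then $\Phi_1\le\log|\cU|$.

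From (\ref{eq:tele}) and (\ref{eq:chain}) we also obtain, for every minimizer $q^*$,
\begin{equation}
D(q^*\|q^{[t+1]})\le\Phi_t\le D(q^*\|q^{[t]}).
\label{eq:fejer}
\end{equation}
Let $q^\infty$ be the limit of a subsequence of $q^{[t]}$. It is a minimizer, by (\ref{eq:rate}) and the continuity of $\Theta$. Along the subsequence, $D(q^\infty\|q^{[t]})$ tends to zero. By (\ref{eq:fejer}) with $q^*=q^\infty$, it tends to zero along the whole sequence. Hence $q^{[t]}\to q^\infty$.\fin

Theorem~\ref{th:coding}, Lemma~\ref{lm:param} and (\ref{eq:max}) give an expression of the optimal exponent that contains no information quantities.

\begin{corollary}
For all $R,\Delta\ge0$,
\[
G^*(R,\Delta|P)=\sup_{0<\lambda<1}\ \sup_{\mu\ge0}\Big\{-\lambda R-\mu\Delta-\log\max_{V,W}\sum_{x,s,u}P(x,s)e^{-\mu d(x,s,u(s))}V(u|x)^{\bl}W(u|s)^{\lambda}\Big\},
\]
where $u$ ranges over $\cY^{\cS}$. The inner maximum is the limit of $\Lambda_t$ for $\cU=\cY^{\cS}$.
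\end{corollary}

When $|\cS|=1$, a strategy is a reproduction letter, and (\ref{eq:update}) becomes
\[
q^{[t+1]}(x,y)\propto P(x)\,e^{-\mu d(x,y)}\,q^{[t]}_{Y|X}(y|x)^{\bl}\,q^{[t]}_Y(y)^{\lambda}.
\]
This is the update of~\cite{JO16}, so Theorem~\ref{th:conv} contains the convergence theorem of that paper.

\section{Number of Strategies and Cost of the Computation}

There are $|\cY|^{|\cS|}$ strategies in all. In this section we show that a set whose size is governed by the source alphabet is enough, and then we give a limit on further savings.

Fix an order on $\cY$. For $h:\cX\to[0,\infty)$, let $u_h(s)$ be the first $y$ that maximizes $\sum_xK(x,s,y)h(x)$. For $0<\delta\le1$, define
\begin{align*}
\cU_0&:=\{u_h:\ h\text{ is a probability vector on }\cX\},\\
\cU_\delta&:=\{u_h:\ h(x)=j(x)^{2\bl},\ j\in\mathcal{J}_\delta\},\qquad
\mathcal{J}_\delta:=\{j\in\mathbb{Z}_{\ge0}^{\cX}:\ \|j\|_2\le\sqrt m\,(1+\delta^{-1/2})\}.
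\end{align*}
These sets depend on the slope parameters.

\begin{theorem}\label{th:net}
Let $0<\lambda<1$, $\mu\ge0$ and $0<\delta\le1$.
\begin{itemize}
\item[a)] $\Om_{\cU_0}=\Om$ and $|\cU_0|\le(|\cS||\cY|^2)^{m-1}$.
\item[b)] $0\le\Om_{\cU_\delta}-\Om\le\lambda\delta$ and $|\cU_\delta|\le|\mathcal{J}_\delta|\le(40/\delta)^{m/2}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:net}. By Part a), for a fixed source alphabet the algorithm converges to an exactly optimal distribution with steps of polynomial cost. The bounds in Part b) do not depend on $\cS$, $\cY$, $P$ or $d$.

\begin{corollary}\label{cor:time}
For $R,\Delta\ge0$ and $0<\varepsilon\le1$, the exponent $G^*(R,\Delta|P)$ can be computed within $\varepsilon$ in
\begin{equation}
\min\big\{|\cY|^{|\cS|},\,(80/\varepsilon)^{m/2}\big\}\cdot\mathrm{poly}(m,|\cS|,|\cY|,1/\varepsilon)
\label{eq:time}
\end{equation}
operations, where the polynomial is universal.
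\end{corollary}

{\it Proof:} Put $\delta=\varepsilon/2$. We replace the suprema in Lemma~\ref{lm:param} by maxima over a grid. By Property~\ref{pr:omega}, for $\lambda'\le\lambda$,
\[
\Omega^{(\mu,\lambda')}\ge(\lambda'/\lambda)\,\Om\ge\Om-(\lambda-\lambda')\log m .
\]
So rounding $\lambda$ down to a multiple of $\delta/\log m$ loses at most $\delta$. The point $\lambda=0$ contributes the value $0$. Fix any other grid point $\lambda$.

If $\Delta>0$, Property~\ref{pr:omega} lets us assume $\mu\le(\lambda\log m)/\Delta$. Rounding $\mu$ up to a multiple of $\lambda\delta/\Delta$ loses at most $\lambda\delta$.

If $\Delta=0$, we replace $d$ by the indicator of $d>0$, which leaves $G$ unchanged. H\"older's inequality gives $\sum_uV(u|x)^{\bl}W(u|s)^\lambda\le1$. Hence, by (\ref{eq:max}), for $\mu'\ge\mu$,
\[
e^{-\Om}\le e^{-\Omega^{(\mu',\lambda)}}+e^{-\mu}\le e^{-\Omega^{(\mu',\lambda)}}(1+me^{-\mu}).
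\]
So the single value $\mu=\log(m/(\lambda\delta))$ loses at most $\lambda\delta$.

The grid has $O(\delta^{-2}\log^2m)$ points, and the maximum over it lies in $[G-2\delta,G]$. At each point, use $\cU=\cY^{\cS}$ or $\cU=\cU_\delta$, according to the minimum in (\ref{eq:time}), and run $1+\lfloor\delta^{-1}\log|\cU|\rfloor$ steps from the uniform start. By Theorems~\ref{th:conv} and~\ref{th:net}, the result lies in $[\Om,\Om+2\delta]$. The set $\mathcal{J}_\delta$ can be listed coordinate by coordinate with polynomial work per element, so the total cost is (\ref{eq:time}).\fin

For fixed $\varepsilon$, the bound (\ref{eq:time}) is $2^{O(m)}$ times a polynomial. To state a matching lower bound, we recall the gap exponential time hypothesis (Gap-ETH)~\cite{Dinur,MR}. It asserts that, for some $\eta_0>0$, no algorithm of running time $2^{o(n)}$ distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates at least a fraction $\eta_0$ of the clauses.

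\begin{theorem}\label{th:hard}
Consider instances with rational $P$, integer $e^R$, $\Delta=0$, and a $\{0,1\}$-valued distortion measure that does not depend on $s$.
\begin{itemize}
\item[a)] For every constant $C>0$, it is NP-hard to distinguish $G^*(R,0|P)=0$ from $G^*(R,0|P)\ge C$.
\item[b)] Under Gap-ETH, there is $\varepsilon_0>0$ such that no algorithm computes $G^*(R,0|P)$ within $\varepsilon_0$ in time $2^{o(m)}$ times a polynomial in the input length.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:hard}.

\section{Computation of Cutoff Rate and the Rate Distortion Function}

For $0<\lambda<1$, we define the cutoff rate as
\begin{equation}
R^{(\lambda)}_{\rm cut}(\Delta|P):=\frac1\lambda\sup_{\mu\ge0}\{\Om-\mu\Delta\}
=\min_{q\in\cQ:\ d(q)\le\Delta}\Big\{B(q)+\frac{\bl}{\lambda}A(q)\Big\}.
\label{eq:cut}
\end{equation}
The equality follows from the minimax argument of Lemma~\ref{lm:param}. By that lemma, $G(R,\Delta|P)$ is the upper envelope of the lines $\lambda(R^{(\lambda)}_{\rm cut}(\Delta|P)-R)$.

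The division by $\lambda$ magnifies the error in (\ref{eq:rate}). We avoid this by updating $V$ and $W$ one after the other, in the manner of~\cite{Arimoto,DYW} and of the power method for $\ell_p$ norms~\cite{Boyd}. Let $\tilde W_0$ be uniform on $\cU$, and for $t\ge1$ put
\begin{equation}
\begin{split}
\tilde V_t(u|x)&\propto\Big[\sum_sK(x,s,u(s))\,\tilde W_{t-1}(u|s)^{\lambda}\Big]^{1/\lambda},\\
\tilde W_t(u|s)&\propto\Big[\sum_xK(x,s,u(s))\,\tilde V_{t}(u|x)^{\bl}\Big]^{1/\bl},
\end{split}
\label{eq:GS}
\end{equation}
each normalized over $u$.

\begin{proposition}\label{prop:cut}
Let $0<\lambda<1$.
\begin{itemize}
\item[a)] For every $T\ge1$,
\[
0\le-\log\Lambda(\tilde V_T,\tilde W_T)-\Om_{\cU}\le\frac{\lambda\bl\log|\cU|}{T}.
\]
Consequently $R^{(\lambda)}_{\rm cut}(\Delta|P)$ can be computed within $\varepsilon\in(0,1]$ at the cost (\ref{eq:time}), uniformly in $\lambda$.
\item[b)] If $\Delta>0$ and $\tau:=\sqrt{\lambda\log m/(2\bl)}\le1/2$, then
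\[
0\le R(\Delta|P)-R^{(\lambda)}_{\rm cut}(\Delta|P)\le2h_2(\tau)+\Big(2+\frac{d_{\max}}{\Delta}\Big)\tau\log m,
\]
where $h_2$ is the binary entropy function and $d_{\max}$ is the largest value of $d$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:cut}. Thus, for $\Delta>0$, a small $\lambda$ gives the Wyner--Ziv rate distortion function with a guaranteed accuracy, and decreasing $\lambda$ does not increase the bound on the number of operations.

\section{Conclusion}

We have extended the convergence theorem of Jitsumatsu and Oohama to lossy coding of finite memoryless sources with side information at the decoder. The extension rests on a convex expression of the optimal correct decoding exponent. At any fixed accuracy, the resulting algorithm is singly exponential in the size of the source alphabet and polynomial in the sizes of the other alphabets. For small enough accuracy parameter, Gap-ETH rules out a subexponential dependence.

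\appendices

\section{Proof of Theorem~\ref{th:coding}}\label{app:coding}

\subsection{Converse part}

Fix $0<\lambda<1$ and $\mu\ge0$, let $\cU=\cY^{\cS}$, and put $\rho=1/\bl$. We write $|a|$ for the sum of the entries of a nonnegative vector $a$. We first prove a one-letter inequality.

\begin{lemma}\label{lm:op}
There are $a:\cX\to[0,\infty)$ and $b:\cS\to(0,\infty)$ with $|a|^{\bl}|b|^{\lambda}\le e^{-\Om}$ such that the operator
\[
(\mathcal{L}h)(s):=\frac1{b(s)}\max_{y}\sum_xK(x,s,y)h(x)
\]
satisfies, for every $h\ge0$,
\begin{equation}
\sum_sb(s)\,(\mathcal{L}h)(s)^\rho\le\sum_xa(x)\,h(x)^\rho .
\label{eq:op}
\end{equation}
\end{lemma}

{\it Proof:} Regard $\Lambda$ as a function of arbitrary nonnegative arrays $V,W$. It is concave, nondecreasing and homogeneous of degree one. By (\ref{eq:max}), its maximum under the constraints $\sum_uV(u|x)\le1$ and $\sum_uW(u|s)\le1$ is $e^{-\Om}$. Slater's condition holds. So there are nonnegative multipliers, which we write as $\bl a(x)$ and $\lambda b(s)$, such that for all $V,W\ge0$,
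\[
\Lambda(V,W)+\bl\sum_xa(x)\Big(1-\sum_uV(u|x)\Big)+\lambda\sum_sb(s)\Big(1-\sum_uW(u|s)\Big)\le e^{-\Om}.
\]
Taking $V=W=0$ gives $|a|^{\bl}|b|^\lambda\le\bl|a|+\lambda|b|\le e^{-\Om}$. Multiplying $(V,W)$ by a factor that tends to infinity gives
\begin{equation}
\Lambda(V,W)\le\bl\sum_{x,u}a(x)V(u|x)+\lambda\sum_{s,u}b(s)W(u|s).
\label{eq:hom}
\end{equation}
Each $b(s)$ is positive. Otherwise we could fix a positive $V$ and let $W(u|s)\to\infty$, contradicting (\ref{eq:hom}).

Given $h$, put $V(u_h|x)=h(x)^\rho$ and $W(u_h|s)=(\mathcal{L}h)(s)^\rho$, and let all other entries vanish. Since $1+\rho\lambda=\rho$, the left side of (\ref{eq:hom}) is $Z:=\sum_sb(s)(\mathcal{L}h)(s)^\rho$. Therefore $Z\le\bl\sum_xa(x)h(x)^\rho+\lambda Z$, which is (\ref{eq:op}).\fin

Let $h:\cX^k\to[0,\infty)$ and $h^{(0)}=h$. Obtain $h^{(i)}$ from $h^{(i-1)}$ by applying $\mathcal{L}$ in the $i$th coordinate, with the other coordinates fixed. Thus $h^{(i)}$ is a function of $(s_1,\ldots,s_i,x_{i+1},\ldots,x_k)$. Since $K\ge0$, induction on $i$ shows that, for every $y_1,\ldots,y_i$,
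\begin{equation}
\sum_{x_1,\ldots,x_i}h(x^k)\prod_{r=1}^iK(x_r,s_r,y_r)\le h^{(i)}(s_1,\ldots,s_i,x_{i+1},\ldots,x_k)\prod_{r=1}^ib(s_r).
\label{eq:point}
\end{equation}
Let $a^k$ and $b^k$ denote the product weights. Applying (\ref{eq:op}) once in each coordinate gives
\begin{equation}
\sum_{s^k}b^k(s^k)\,h^{(k)}(s^k)^\rho\le\sum_{x^k}a^k(x^k)\,h(x^k)^\rho .
\label{eq:tensor}
\end{equation}

Now take a code with $M\le e^{kR}$, and let $h_l$ be the indicator of $\{x^k:\varphi(x^k)=l\}$. Then
\begin{align*}
e^{-k\mu\Delta}P_{\rm c}
&\le\sum_{l,s^k}\sum_{x^k}h_l(x^k)\prod_{i=1}^kK(x_i,s_i,\psi_i(l,s^k))
\stackrel{\rm(a)}{\le}\sum_{l,s^k}b^k(s^k)\,h_l^{(k)}(s^k)\\
&\stackrel{\rm(b)}{\le}\big(M|b|^k\big)^{\lambda}\Big(\sum_{l,s^k}b^k(s^k)\,h_l^{(k)}(s^k)^\rho\Big)^{\bl}
\stackrel{\rm(c)}{\le}M^\lambda|b|^{k\lambda}|a|^{k\bl}
\le e^{k(\lambda R-\Om)} .
\end{align*}
Step (a) is (\ref{eq:point}) with $y^k=\psi(l,s^k)$. Step (b) is H\"older's inequality. Step (c) uses (\ref{eq:tensor}) and $\sum_lh_l^\rho=1$. By Lemma~\ref{lm:param}, we obtain $G^{(k)}\ge G$.

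\subsection{Direct part}

We use the finite form of the Poisson matching lemma of Li and Anantharam~\cite{LA}, which is also the tool in the direct part of~\cite{Watanabe}. Let $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$.

\begin{lemma}\label{lm:race}
Let $Z_i$ be independent exponential variables of mean one, indexed by a finite set. For a probability vector $p$, let $\iota(p)$ be the index that minimizes $Z_i/p_i$. Then $\iota(p)$ has distribution $p$, and
\[
\Pr\{\iota(p)=\iota(p')=i\}\ge\frac{\min\{p_i,p'_i\}}{1+\mathrm{TV}(p,p')},\qquad
\Pr\{\iota(p)\ne\iota(p')\}\le2\,\mathrm{TV}(p,p').
\]
\end{lemma}

{\it Proof:} For the first bound we may assume $p_i,p'_i>0$. Given $Z_i=z$, the event requires $Z_j>z\max\{p_j/p_i,p'_j/p'_i\}$ for all $j\ne i$. Integrating over $z$, its probability is $1/\sum_j\max\{p_j/p_i,p'_j/p'_i\}$. For $p'=p$ this equals $p_i$. In general it is at least $\min\{p_i,p'_i\}/\sum_j\max\{p_j,p'_j\}$, which is the first bound. Summing over $i$ gives the second.\fin

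Let $q$ attain (\ref{eq:G}), and put $V=q_{U|X}$, $W=q_{U|S}$ and $M=\lfloor e^{kR}\rfloor\ge e^{kR}/2$. Index the variables of Lemma~\ref{lm:race} by the pairs $(u^k,l)\in\cU^k\times\{1,\ldots,M\}$. The encoder computes $\iota(p)$ for $p(u^k,l)=V^k(u^k|x^k)/M$ and sends its second component $l$. The decoder computes $\iota(p')$ for $p'(u^k,l')=W^k(u^k|s^k)\mathbf{1}\{l'=l\}$. If its first component is $u^k$, the output is $y_i=u_i(s_i)$, $1\le i\le k$. By Lemma~\ref{lm:race}, summed over $l$, some realization of the variables gives a code with
\begin{equation}
P_{\rm c}\ge\frac12\sum P^k(x^k,s^k)\min\{V^k(u^k|x^k),\,MW^k(u^k|s^k)\},
\label{eq:direct}
\end{equation}
where the sum is over all $(x^k,s^k,u^k)$ with $\sum_id(x_i,s_i,u_i(s_i))\le k\Delta$.

Round each entry of $q$ down to a multiple of $1/k$, and put the remaining mass on a point of least distortion in the support of $q$. This gives types $q_k\to q$ that are supported within the support of $q$ and satisfy $d(q_k)\le d(q)\le\Delta$. There are $e^{kH(q_k)-o(k)}$ sequences of type $q_k$. Keeping only these in (\ref{eq:direct}), we get
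\[
-\frac1k\log P_{\rm c}\le\max\{D(q_k\|PV),\,D(q_k\|PW)-R\}+o(1).
\]
The right hand side tends to $\max\{A(q),B(q)-R\}=G$. Hence $\limsup_kG^{(k)}\le G$.\fin

\section{Proof of Theorem~\ref{th:net}}\label{app:net}

Call a finite list of triples $(u_r,f_r,g_r)$ \emph{admissible} if each $u_r$ is a strategy, $f_r\ge0$ and $g_r\ge0$ are functions on $\cX$ and $\cS$, and $\sum_rf_r\le1$, $\sum_rg_r\le1$ pointwise. Its value is
\[
\sum_r\sum_sg_r(s)^\lambda\sum_xK(x,s,u_r(s))\,f_r(x)^{\bl}.
\]
We use two facts about such lists.
\begin{itemize}
\item[(i)] If $f_r^{\bl}$ is a nonnegative multiple of $h$, replacing $u_r$ by $u_h$ does not decrease the value. This is the definition of $u_h$.
\item[(ii)] If all $u_r$ lie in $\cU$, the value is at most $\exp(-\Om_{\cU})$. Indeed, by H\"older's inequality, merging triples with the same strategy, by adding their $f_r$ and their $g_r$, does not decrease the value. We may then enlarge the two arrays to channels and apply (\ref{eq:max}).
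\end{itemize}
Let $q^*,V^*,W^*$ be as in (\ref{eq:fixed}) for $\cU=\cY^{\cS}$. Strategies with $V^*(u|\cdot)\equiv0$ contribute nothing to $\Lambda(V^*,W^*)$, and we omit them below.

{\it Part a).} The list $(u,V^*(u|\cdot),W^*(u|\cdot))$ has value $e^{-\Om}$. By (i) and (ii), $\Om_{\cU_0}\le\Om$. The reverse inequality holds for every set of strategies.

The strategy $u_h$ is determined by the signs of the $L=|\cS|\binom{|\cY|}{2}$ linear forms $\sum_x(K(x,s,y)-K(x,s,y'))h(x)$. On an affine space of dimension $m-1$, $L$ affine functions take at most $\sum_{i=0}^{m-1}2^i\binom Li$ sign vectors~\cite{Edels}. This number is at most $(2L+1)^{m-1}\le(|\cS||\cY|^2)^{m-1}$.

{\it Part b).} Put $c_u=(\delta/m)\sum_xV^*(u|x)$, so that $\sum_uc_u=\delta$. For each $u$, let $J_u$ be a random integer vector obtained by rounding each $\sqrt{V^*(u|x)/c_u}$ up or down, with probabilities chosen so that
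\[
\E[c_uJ_u(x)^2]=V^*(u|x).
\]
The triangle inequality gives $\|J_u\|_2\le\sqrt{m/\delta}+\sqrt m$. Hence $J_u\in\mathcal{J}_\delta$.

A variable with values $n^2$ and $(n+1)^2$ and mean $z>0$ has variance
\[
(z-n^2)\big((n+1)^2-z\big)=z-\big(z-n(n+1)\big)^2\le z .
\]
Thus, if $v=V^*(u|x)>0$, the variable $Z=c_uJ_u(x)^2$ satisfies $\E Z=v$ and $\E Z^2\le v^2+c_uv$. Apply Jensen's inequality to the convex function $z^{-\lambda}$ under the probability measure with density $Z/v$. This gives
\begin{equation}
\E[Z^{\bl}]\ge v\,\big(\E Z^2/v\big)^{-\lambda}\ge v^{\bl}\,(1+c_u/v)^{-\lambda}.
\label{eq:round}
\end{equation}

Consider the list indexed by the pairs $(u,j)$, $j\in\mathcal{J}_\delta$, with strategy $u$ and
\[
f_{u,j}(x)=\Pr\{J_u=j\}\,c_u\,j(x)^2,\qquad g_{u,j}(s)=\Pr\{J_u=j\}\,W^*(u|s).
\]
It is admissible, and its value is
\begin{align*}
\sum_{x,s,u}K(x,s,u(s))\,\E\big[(c_uJ_u(x)^2)^{\bl}\big]\,W^*(u|s)^\lambda
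&\stackrel{\rm(a)}{\ge}e^{-\Om}\,\E_{q^*}\Big[\Big(1+\frac{c_U}{V^*(U|X)}\Big)^{-\lambda}\Big]\\
&\stackrel{\rm(b)}{\ge}e^{-\Om}(1+\delta)^{-\lambda}.
\end{align*}
Step (a) uses (\ref{eq:round}) and (\ref{eq:fixed}). Step (b) uses Jensen's inequality and $\E_{q^*}[c_U/V^*(U|X)]\le\sum_uc_u=\delta$, which holds because $V^*=q^*_{U|X}$. Each $f_{u,j}^{\bl}$ is a multiple of $j^{2\bl}$. By (i) and (ii), $\Om_{\cU_\delta}\le\Om+\lambda\log(1+\delta)\le\Om+\lambda\delta$.

The cubes $j+[0,1)^m$, $j\in\mathcal{J}_\delta$, are disjoint. They lie in the nonnegative part of the ball of radius $\sqrt m\,(2+\delta^{-1/2})\le3\sqrt{m/\delta}$. The unit ball has volume at most $(2\pi e/m)^{m/2}$. Therefore
\[
|\mathcal{J}_\delta|\le2^{-m}(18\pi e/\delta)^{m/2}\le(40/\delta)^{m/2}.
\]
\fin

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

We reduce from 3-coloring with a gap, whose hardness is due to Petrank~\cite{Petrank}. We recall a derivation in order to keep track of the size. By the PCP theorem~\cite{PCP}, for some $\eta_0>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\eta_0$ of the clauses.

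The standard reduction to 3-colorability~\cite{GJS} uses a triangle $\{\mathsf t,\mathsf f,\mathsf n\}$, a triangle $\{v,\bar v,\mathsf n\}$ for each variable, and a gadget of constant size for each clause. A proper coloring of the triangles that a clause involves extends to its gadget exactly when one of its literals has the color of $\mathsf t$. Give each clause its own parallel copies of the edges of these triangles, so that every edge belongs to one clause. Given any coloring, call $v$ true if it has the color of $\mathsf t$. Every violated clause then owns a monochromatic edge.

We thus obtain a constant $\eta>0$ and a multigraph without loops or isolated vertices, of size linear in the formula, that is in one of two cases. Either it is 3-colorable, or every 3-coloring makes at least a fraction $\eta$ of its edges monochromatic.

Let $\cX$ be the set of pairs $(i,c)$ of a vertex and a color $c\in\mathbb{Z}_3$, and let $\cS$ be the edge set. Put $P((i,c),e)=1/(6|\cS|)$ if $i$ is an endpoint of $e$, and $P((i,c),e)=0$ otherwise. Let $\cY$ consist of the sets $\{(i,c),(j,c')\}$ with $i,j$ adjacent and $c\ne c'$. Put $d(x,s,y)=\mathbf{1}\{x\notin y\}$ and $R=\log3$.

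{\it First case.} Let $\sigma$ be a proper coloring. For each letter $(i,c)$, the encoder sends $z=c-\sigma(i)\in\mathbb{Z}_3$. The decoder outputs the coloring $\sigma+z$ of the two endpoints of its edge. The distortion is always zero, so $G^*(\log3,0|P)=0$.

{\it Second case.} We take $\lambda=1/2$ and round a pair $(V,W)$ to a coloring. The rounding follows the treatment of the Hellinger value of a game by Barak et al.~\cite{Barak}.

Let $\Lambda_\infty$ be the limit of $\Lambda$ as $\mu\to\infty$; the convergence is uniform in $(V,W)$. For an edge $e$ with endpoints $i,j$ and a strategy $u$, the elements of $u(e)$ whose vertex is $i$ or $j$ extend to a proper coloring $c_{e,i}(u)\ne c_{e,j}(u)$ of $e$. Let $\pi_i(u,c)=V(u|i,c)/3$. This is a probability distribution, and we denote its marginal on strategies by $\bar\pi_i$. Put
\[
f_{e,i}(u)=\sqrt{\pi_i(u,c_{e,i}(u))},\qquad
\theta_e=1-\sum_u\min\{f_{e,i}(u)^2,f_{e,j}(u)^2\}.
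\]
Let $\E_e$ denote the average over edges. We have $\|f_{e,i}\|_2\le1$ and
\[
\Lambda_\infty(V,W)\le\frac{\sqrt3}{6}\,\E_e\sum_u\big(f_{e,i}(u)+f_{e,j}(u)\big)\sqrt{W(u|e)}
\le\frac{\sqrt3}{6}\,\E_e\|f_{e,i}+f_{e,j}\|_2 .
\]
The Cauchy--Schwarz inequality, applied to the pointwise minimum and maximum of $f_{e,i}$ and $f_{e,j}$, gives
\[
\langle f_{e,i},f_{e,j}\rangle\le\sqrt{(1-\theta_e)(1+\theta_e)}\le1-\theta_e^2/2.
\]
Consequently,
\begin{equation}
3\Lambda_\infty(V,W)^2\le\tfrac14\,\E_e\|f_{e,i}+f_{e,j}\|_2^2\le1-\tfrac14\,(\E_e\theta_e)^2 .
\label{eq:hell}
\end{equation}

Now put $U_i=\iota(\bar\pi_i)$, using the same variables of Lemma~\ref{lm:race} for all vertices, and draw the color $C_i$ from $\pi_i(\cdot|U_i)$. Since $f_{e,i}^2\le\bar\pi_i$, we have $\mathrm{TV}(\bar\pi_i,\bar\pi_j)\le\theta_e$, and so $\Pr\{U_i\ne U_j\}\le2\theta_e$. Also,
\[
\Pr\{C_i\ne c_{e,i}(U_i)\}=1-\|f_{e,i}\|_2^2\le\theta_e,
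\]
and the same holds for $j$. Outside these three events, $e$ is properly colored. Hence $\eta\le4\,\E_e\theta_e$. By Theorem~\ref{th:coding}, Lemma~\ref{lm:param}, (\ref{eq:max}) and (\ref{eq:hell}),
\[
G^*(\log3,0|P)\ge-\tfrac12\log\big(3\max_{V,W}\Lambda_\infty(V,W)^2\big)\ge-\tfrac12\log(1-\eta^2/64)\ge\eta^2/128 .
\]

Since $m$ is linear in the size of the formula, Part b) follows with $\varepsilon_0=\eta^2/300$. For Part a), treat $\ell$ consecutive letters as one letter, which has distortion zero if all $\ell$ distortions vanish and distortion one otherwise. Use the rate $\ell\log3$. By the operational definition, $G^*$ is multiplied by $\ell$. For the constant $\ell=\lceil128C/\eta^2\rceil$, the instance still has polynomial size.\fin

\section{Proof of Proposition~\ref{prop:cut}}\label{app:cut}

{\it Part a).} By H\"older's inequality, each update in (\ref{eq:GS}) maximizes $\Lambda$ in the updated argument. So $\xi$, as defined in the proof of Theorem~\ref{th:conv}, never increases. By substitution, $\hat q_{\tilde V_t,\tilde W_{t-1}}$ has conditional distribution $\tilde V_t$ of $U$ given $X$, and $\hat q_{\tilde V_t,\tilde W_t}$ has conditional distribution $\tilde W_t$ of $U$ given $S$. Therefore (\ref{eq:key}) and (\ref{eq:chain}) give
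\begin{align*}
\xi(\tilde V_t,\tilde W_{t-1})&\le\lambda\,\big[D_S(q^*,\tilde W_{t-1})-D_X(q^*,\tilde V_t)\big],\\
\xi(\tilde V_t,\tilde W_{t})&\le\bl\,\big[D_X(q^*,\tilde V_t)-D_S(q^*,\tilde W_{t})\big].
\end{align*}
Divide these by $\lambda$ and $\bl$, respectively, and sum over $t\le T$. Since $1/\lambda+1/\bl=1/(\lambda\bl)$,
\[
\frac{T\,\xi(\tilde V_T,\tilde W_T)}{\lambda\bl}\le D_S(q^*,\tilde W_0)\le\log|\cU| .
\]
To compute (\ref{eq:cut}), repeat the proof of Corollary~\ref{cor:time} for the given $\lambda$, with (\ref{eq:GS}) in place of (\ref{eq:update}). The grid in $\mu$ lowers the value by at most $\lambda\delta$. The restriction of the strategies and the finite number of steps raise it by at most $2\lambda\delta$. After division by $\lambda$, the error is at most $2\delta=\varepsilon$.

{\it Part b).} The argument follows the one in~\cite{JO16} for $|\cS|=1$. Restricting (\ref{eq:cut}) to $A(q)=0$ gives $R^{(\lambda)}_{\rm cut}(\Delta|P)\le R(\Delta|P)\le\log m$. Let $q$ attain (\ref{eq:cut}) and put $q'=Pq_{U|X}$. Then $D(q\|q')=A(q)\le(\lambda/\bl)\log m$. Pinsker's inequality gives $\mathrm{TV}(q,q')\le\tau$, and hence $d(q')\le\Delta+\tau d_{\max}$.

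If two distributions are within total variation $\tau\le1-1/m$, a conditional entropy of $X$ differs between them by at most $\tau\log(m-1)+h_2(\tau)$~\cite{AS}. Applying this to $H(X|S)$ and $H(X|S,U)$, we obtain
\[
R(\Delta+\tau d_{\max}|P)\le I_{q'}(U;X|S)\le I_q(U;X|S)+2\tau\log m+2h_2(\tau).
\]
Here $I_q(U;X|S)\le B(q)\le R^{(\lambda)}_{\rm cut}(\Delta|P)$. Finally, $R(\cdot|P)$ is convex by Property~\ref{pr:convex} and takes values in $[0,\log m]$. Thus
\[
R(\Delta|P)-R(\Delta+\tau d_{\max}|P)\le\frac{\tau d_{\max}\log m}{\Delta},
\]
and the claim follows.\fin

\end{document}
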